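# Differentially Private Optimization with EnvelopeMix: The Price of a Public Training Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-SGD is analyzed against a white-box adversary, who sees every model at which a gradient is taken. In this paper, we determine what this assumption costs in high-dimensional convex optimization, over all first-order algorithms with subexponentially many queries. The algorithms may keep any secret state and use any kind of randomness.

Consider $n$ losses on $\mathbb R^d$ that are $L$-Lipschitz and $\beta$-smooth, with sampling noise $\kappa$. Let $s=\sqrt d/(n\mu)$, where $\mu^2/2$ is the concentrated DP budget. We propose an algorithm, *EnvelopeMix*, which publishes only a random envelope around a hidden, mixed trajectory. Its error is $\tilde O(\kappa s+\min\{Ls^3,\beta s^6\})$, compared with the $O(Ls)$ guarantee of DP-SGD. We prove a lower bound that matches up to logarithmic factors. If only the final model is published, the second term drops to $Le^{-\Theta(1/s^2)}$.

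Behind both bounds is a characterization of trajectory entropy. To minimize a Lipschitz convex function to accuracy $\alpha$, a trajectory must carry $\tilde\Theta(d(L/\alpha)^{2/3})$ bits about that function.

## 1. Introduction

Most private models are trained by Differentially Private Stochastic Gradient Descent (DP-SGD) [2, 3], which clips and perturbs the gradient in every iteration. Its privacy proof protects the whole *training trajectory*. Sometimes this is required: a server has to show a model to its clients before they can return gradients. In centralized training only the last model is released, and the white-box adversary is a device of the analysis.

In their work on ModelMix, Xiao, Wan and Devadas [1] raised two questions about this adversary. First, *how much is lost by treating the intermediate models as public?* Second, *since many trajectories lead to a good model, can a random choice within an envelope of trajectories improve privacy even when the trajectory is public?* They also argued that clipping should be governed by the *sampling noise* of the gradients.

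These questions are still open at the level of optimal rates. The convex guarantee in [1] has the same order as that of DP-SGD. That order is optimal when the sampling noise is as large as the gradients, whichever adversary is assumed [2]. Analyses of the last iterate [4, 5, 6] compare the two adversaries for a fixed algorithm. They do not say whether a better algorithm could close the gap.

### 1.1. Our Strategy and Results

We separate two sources of leakage. One is the disagreement among records, which is measured by the sampling noise. The other is the information that a trajectory must reveal in order to make progress, even when all records agree.

Suppose a minimizer lies in the unit ball. Write

$$s=\frac{\sqrt d}{n\mu},\qquad \omega(r)=\min\{Lr,\ \beta r^2\},$$

where $\beta=\infty$ for non-smooth losses. The quantity $\omega(r)$ bounds the loss caused by blurring a model at radius $r$. For $d\ge Cs^{-8}$ and $n\le\mathrm{poly}(d)$, we obtain the last two rows of the following table.

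| Setting | Excess empirical risk |
|---|---|
| Guarantee of DP-SGD [2] | $O(Ls)$ |
| Optimal, trajectory public | $\tilde\Theta(\kappa s+\omega(s^3))$ |
| Optimal, only the final model public | $\Theta(\kappa s)+Le^{-\Theta(1/s^2)}$ |

Our contributions are the following.

**(a)** We present EnvelopeMix, which is private on every dataset and attains the white-box rate (Theorem 4.2). For non-smooth losses with small sampling noise, it reaches error $\alpha$ with a privacy parameter $\tilde\Omega((L/\alpha)^{2/3})$ times smaller than the DP-SGD guarantee requires.

**(b)** We show that no white-box algorithm with at most $\exp(d^{1/4})$ queries can improve this rate beyond logarithmic factors (Theorem 5.2). We also determine the black-box rate (Theorems 4.3 and 5.2). For non-smooth losses, publishing the trajectory is therefore essentially free when $\kappa\ge Ls^2$. When $\kappa=0$, it turns an exponentially small error into a polynomial one.

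**(c)** We show that the least information in a trajectory that reaches error $\Theta(\omega(r))$ is $\tilde\Theta(d\,r^{-2/3})$ (Theorem 5.1 and Corollary 5.1). This statement does not involve privacy.

Section 2 defines the model. Section 3 presents the algorithm and its utility, and Section 4 its privacy. Section 5 contains the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

### 1.2. Related Works

**Hidden-State Analysis:** Amplification by iteration and its refinements [4, 5, 6] improve the privacy of the last iterate of noisy gradient descent. Auditing studies measure the same gap empirically [7]. We compare the best algorithms under the two adversaries. To our knowledge, no superpolynomial gap of this kind was known.

**Restricted Access to Gradients:** The closest work is by Menart and Nikolov [8]. They lower bound the running time of optimizers that receive only private or few-bit messages about gradients. Asi et al. [9] study private selection through aggregation interfaces. Our optimizer sees and remembers every gradient exactly, and only its *queries* are constrained. This covers methods with correlated noise [10].

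Our hard function combines Nemirovski's chain [11] with a random subspace penalty, an idea from the memory lower bound of Marsden et al. [12]. The exponent $2/3$ first appeared in optimization with a ball oracle [13]. That algorithm does not give our upper bound, since implementing its oracle requires further public queries.

**Small Sampling Noise:** FriendlyCore [14] and user-level optimization [15] exploit concentrated inputs under approximate DP. We use their neighbor-counting weights. Their stability tests rely on $\delta>0$, and we replace those tests by a gated Gaussian channel.

**Other Ingredients:** The mixing step is the anytime averaging of Cutkosky [16]. The channel uses feedback in the manner of Schalkwijk and Kailath [17]. Our gradient estimator starts from the Gaussian reweighting of [18], and then extrapolates in a noise parameter, as in the SIMEX method [19].

## 2. Preliminaries

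**Empirical Risk Minimization:** A dataset is a list $\mathcal D=(f_1,\dots,f_n)$ of convex, $L$-Lipschitz, $\beta$-smooth functions on $\mathbb R^d$, where $L\le\beta\le\infty$. We write $\nabla f_i$ for a fixed measurable choice of subgradient. Let $F$ and $\nabla F$ be the averages over $i$, and let $F^*=\inf F$. For $Z\sim\mathcal N(0,I_d)$, put $f_\tau(x)=\mathbb E f(x+\tau Z)$. Then

$$F\le F_\tau\le F+\omega(\tau\sqrt d).\tag{1}$$

**Assumption 2.1 (Sampling Noise).** $F$ has a minimizer $w^*$ with $\|w^*\|\le1$, and $\|\nabla f_i(w)-\nabla F(w)\|\le\kappa$ for all $i$ and $w$. Here $\kappa\in[0,L]$.

The sub-exponential assumption of [1] implies this gradient bound with an extra factor $\log n$. We use Assumption 2.1 only for utility. An algorithm has *error* $\alpha$ if, on every dataset satisfying the assumption, its output $\hat w$ obeys $F(\hat w)-F^*\le\alpha$ with probability at least $2/3$.

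**Differential Privacy:** Two datasets are neighbors if they differ in one entry.

**Definition 2.1 (Concentrated DP [20]).** A mechanism $\mathcal M$ is *$\mu$-private* if $\mathsf D_\lambda(\mathcal M(\mathcal D)\|\mathcal M(\mathcal D'))\le\lambda\mu^2/2$ for all neighbors and all Rényi orders $\lambda>1$.

This is $(\mu^2/2)$-zCDP, the guarantee of composed Gaussian mechanisms. We need its group privacy property.

**Theorem 2.1 (Group Privacy [20]).** If $\mathcal M$ is $\mu$-private and $\mathcal D,\mathcal D'$ differ in $k$ entries, then $\mathrm{KL}(\mathcal M(\mathcal D)\|\mathcal M(\mathcal D'))\le k^2\mu^2/2$.

In particular, if a random dataset always lies within $k$ entries of a fixed one, its mutual information with the output is at most $k^2\mu^2/2$.

**White-Box and Black-Box Adversaries:** A first-order algorithm accesses the data by *querying* a point $w$ and receiving $(f_i(w),\nabla f_i(w))_{i\le n}$. Its memory, computation and randomness are unrestricted. Its *trajectory* is the list of its queries, followed by its output.

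**Definition 2.2.** An algorithm is *white-box $\mu$-private* if its trajectory is $\mu$-private. It is *black-box $\mu$-private* if its output is.

Throughout, $\mu\le1$, $d\ge4$ and $s\le1/6$, so $n\ge6$. Logarithms are natural, and $C$ denotes a large absolute constant.

## 3. EnvelopeMix

### 3.1. Intuition

This subsection is informal. Rescale training to last one unit of time. A privacy budget $\mu$ lets $n$ agreeing records transmit about $n^2\mu^2=d/s^2$ bits. This is enough for $m\approx s^{-2}$ vectors.

The iterates of SGD may move like a random walk, so $m$ vectors describe them only to accuracy $m^{-1/2}$. Now mix each iterate slowly into a running model. The random walk becomes the *velocity* of that model. An observer who knows the velocity to within $m^{-1/2}$, and is corrected every $1/m$ time units, knows the position to within $m^{-3/2}\approx s^3$. We will publish an envelope of this radius.

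Two obstacles remain. First, the velocity might oscillate more than a random walk does. We add a damping term whose size is controlled by convexity.

Second, gradients are needed at the hidden model but may be taken only at public points. The offset between the two persists over many iterations, so its effect does not average out. The next lemma removes that effect.

**Lemma 3.1 (Gradients at a Hidden Point).** Let $\rho\in(0,1/8]$, $\zeta\in(0,1/2)$, $\tau>0$, and $k=\lceil\log(1/\zeta)/\log(1/(4\rho))\rceil$. There are an integer $J=(2kd/\zeta)^{O(k)}$ and an estimator $\mathsf{Est}$ with the following property. Fix $x$ and a convex $L$-Lipschitz $f$. Let

$$w=x+\rho\tau U,\qquad q_j=w+\tau\sqrt{1-\rho^2}\,Z_j\quad(j\le J),$$

with $U,Z_1,\dots,Z_J$ independent standard Gaussian vectors. Then

$$\mathbb E\big\|\mathsf{Est}\big(x,w,(q_j,\nabla f(q_j))_{j\le J}\big)-\nabla f_\tau(x)\big\|\le4L\zeta .$$

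*Proof.* See Appendix A. ∎

The queries depend on $x$ only through $w$. Plain reweighting works when $\|w-x\|$ is about $\tau$. Lemma 3.1 works at distance $\rho\tau\sqrt d$, because the offset is random.

### 3.2. Algorithm and Observations

We clip gradients relative to each other. Given $g_1,\dots,g_n$ and a threshold $c$, let

$$\pi_i=\Big(\tfrac2n\,\#\{j:\|g_i-g_j\|\le c\}-1\Big)_+,\qquad W=\sum_i\pi_i .$$

The aggregator $\mathsf{Agg}_c$ returns the mean $\bar g=\sum_i\pi_ig_i/W$ (zero if $W=0$) and a *gate* $\vartheta=(2W/n-1)_+$. If all pairs are within distance $c$, then $\bar g$ is the ordinary average and $\vartheta=1$.

The algorithm takes $\alpha\in(0,L)$, $m\ge1$, $\rho\in(0,1/8]$, a threshold $c$ and an energy budget $B$. It sets

$$a=\min\Big\{\frac{\alpha^2}{L^2},\frac1m\Big\},\quad \gamma=ma,\quad T=\Big\lceil\frac{\log(L/\alpha)}a\Big\rceil,\quad A_t=\frac{(1-a)^{T-t}}{\alpha},\quad \eta_t=aA_t,$$

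$$\tau=\frac{m^{-3/2}}{\rho\sqrt d},\quad b=\rho\tau\sqrt{\gamma(2-\gamma)},\quad b'=\sqrt{\frac ad},\quad \zeta'=\frac{\alpha}{256\,T\sqrt d},\quad \zeta=\frac{\zeta'}{80\,nTL}.$$

Note that $\eta_t=A_t-A_{t-1}$, so $\sum_t\eta_t\le1/\alpha$. Also $A_0\le1/L$ and $a\le\gamma\le1$. Below, $\xi_t,\xi'_t,\xi''_t,Z_{t,j}$ are independent standard Gaussian vectors.

**Algorithm 1 (EnvelopeMix).** Start from $x_0=y_0=z_0=h_0=0$, $\theta_0=1$ and $w_0\sim\mathcal N(0,\rho^2\tau^2I_d)$. For $t=1,\dots,T$:

1. *Mix.* Set $p_t=z_{t-1}+(1-\gamma)y_{t-1}$ and $x_t=(1-a)x_{t-1}+ap_t$.
2. *Encode.* Set
$$u_t=\frac{a(p_t-h_{t-1})-(\gamma-a)(w_{t-1}-x_{t-1})}{b},\qquad u'_t=\frac{\gamma(z_{t-1}-h_{t-1})}{b'}.$$
If the *energy* $\sum_{j\le t}(\|u_j\|^2+\|u'_j\|^2)$ exceeds $B$, reset $u_t=u'_t=0$.
3. *Move the envelope.* Set
$$w_t=(1-a)w_{t-1}+ah_{t-1}+b(\theta_{t-1}u_t+\xi_t),\qquad h_t=h_{t-1}+b'(\theta_{t-1}u'_t+\xi'_t).$$
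4. *Query* the points $w_t+\tau\sqrt{1-\rho^2}Z_{t,j}$ for $j\le J$. For each $i$, apply $\mathsf{Est}$ with $(x_t,w_t)$ to the gradients of $f_i$, obtaining $g_{t,i}$.
5. *Aggregate.* Set $(\bar g_t,\vartheta_t)=\mathsf{Agg}_c(g_{t,1},\dots,g_{t,n})$ and $\theta_t=\min\{\theta_{t-1},\vartheta_t\}$.
6. *Descend.* Set $v_t=\eta_t\bar g_t+\sqrt{\alpha\eta_t/d}\,\xi''_t$, $\ z_t=z_{t-1}-v_t$ and $y_t=(1-\gamma)y_{t-1}-v_t$.

Output $w_T$.

Here $z_t$ is a noisy gradient iterate, $y_t$ is the damping term, and $x_t$ is the hidden model. The point $w_t$ is the center of the public envelope, and $h_t$ tracks where it is heading. The noise in Step 6 hides small disagreements among records. Large disagreements gradually close the gate $\theta_t$, and the noise in Step 3 hides the movement of the gate.

### 3.3. Utility Guarantee

**Theorem 3.1 (Utility of EnvelopeMix).** Let $n\ge1$, and suppose Assumption 2.1 holds. If

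$$c\ge\max\{4\kappa,\alpha/64\},\qquad \alpha\ge\omega(m^{-3/2}/\rho),\qquad B\ge10\,dm\,\big(48+3\log(L/\alpha)\big),$$

then Algorithm 1 has error $45\alpha$.

*Proof.* See Appendix B. ∎

The required energy is about $dm$, even when $T$ is far larger than $m$.

## 4. Privacy Guarantees and Amplifications

### 4.1. White-Box Guarantee

**Theorem 4.1 (Privacy of EnvelopeMix).** For $n\ge6$, Algorithm 1 is white-box $\mu$-private whenever

$$\mu^2\ge\Big(\frac{32c\sqrt d}{n\alpha}\Big)^2+\frac{36B}{n^2}.$$

This holds for arbitrary losses, without convexity or Assumption 2.1.

*Proof.* See Appendix C. ∎

**Theorem 4.2 (Amplified Tradeoff).** For every $\rho\in(0,1/8]$, there is a white-box $\mu$-private algorithm with error

$$O\Big(\kappa s+\omega\big(\rho^{-1}s^3\log^{3/2}(1/s)\big)\Big)$$

that makes $(nd)^{O(1+\log(nd)/\log(1/\rho))}$ queries.

*Proof.* Let $\ell=\log(1/s)\ge1$, and choose

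$$m=\frac{10^{-5}}{s^2\ell},\quad r=\frac{m^{-3/2}}\rho,\quad \alpha=256\kappa s+\omega(r),\quad c=\frac{\alpha}{64s},\quad B=\frac{d}{144s^2}.$$

If $\alpha\ge L$, output $0$. Otherwise $r<1$, so $m>1$ and $\alpha\ge Lr^2\ge Ls^6$. Then

$$10dm(48+3\log(L/\alpha))\le660\,dm\ell\le B,$$

and Theorem 3.1 applies. Each term in Theorem 4.1 equals $\mu^2/4$. Finally $1/s\le n$, so $T$ and $1/\zeta$ are polynomial in $nd$. Lemma 3.1 then bounds the number $TJ$ of queries. ∎

Taking $\rho=1/8$ loses only logarithms and uses $\exp(O(\log^2(nd)))$ queries. For any fixed $\iota>0$, taking $\rho=(nd)^{-\iota}/8$ uses polynomially many queries.

### 4.2. Black-Box Guarantee

With secret queries, the whole energy budget can be spent on the final model.

**Theorem 4.3 (Hidden Trajectory).** For every $\alpha\ge256\kappa s+Le^{-1/(Cs^2)}$, there is a black-box $\mu$-private algorithm with error $O(\alpha)$ that makes $\tilde O(L^2/\alpha^2)$ queries.

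*Proof.* See Appendix D. ∎

## 5. Trajectory Entropy and the Limits of Amplification

### 5.1. Information in a Trajectory

**Theorem 5.1 (Entropy Lower Bound).** Let $m\ge2$ be an integer, $d\ge Cm^4$, and $r=m^{-3/2}/1024$. There is a random convex, $L$-Lipschitz, $\beta$-smooth function $f$, minimized in the unit ball, with the following property. Suppose a first-order algorithm makes at most $\exp(d^{1/4})$ queries to $f$, and achieves $f(\hat w)-\min f<\omega(r)/2$ with probability at least $2/3$. Then

$$I(f;\text{trajectory})\ \ge\ \frac{d(m-1)}{28}-\log2 .$$

*Proof.* See Appendix E. ∎

**Corollary 5.1 (Matching Upper Bound).** For every $r\in(0,1/2)$, there is an algorithm that minimizes a single loss $f$ with error $45\,\omega(r)$, makes $\exp(O(\log^2(d/r)))$ queries, and satisfies

$$I(f;\text{trajectory})=O\big(d\,r^{-2/3}\log(1/r)\big)$$

under every distribution of $f$.

*Proof.* Apply Theorem 3.1 with $n=1$, $\kappa=0$, $\rho=1/8$, $m=(8/r)^{2/3}$, $c=\alpha=\omega(r)$, and the smallest allowed $B$. Compare with the run that uses zero in place of $u_t,u'_t$ in Step 3. The trajectory of that run does not depend on $f$. By the chain rule, the KL divergence from the real run to that one is at most $B/2$. ∎

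### 5.2. Optimality

**Theorem 5.2 (Lower Bounds).**

1. Every black-box $\mu$-private algorithm has error $\Omega(\kappa s+Le^{-2/s^2})$.
2. If $d\ge Cs^{-8}$, every white-box $\mu$-private algorithm with at most $\exp(d^{1/4})$ queries has error $\Omega(\kappa s+\omega(s^3))$.

*Proof.* See Appendix F. ∎

### 5.3. More Insights on the Lower Bound

Some limit on the number of queries is necessary. With unlimited queries, an algorithm can evaluate all losses on a fixed fine net, which reveals nothing, and then optimize in secret.

The term $\omega(s^3)$ uses privacy only through the bound $I\le n^2\mu^2/2$. It therefore also applies to subsampled DP-SGD. With sampling rate $q\ge1/n$ and noise multiplier $\sigma$, its $T$ steps reveal at most $n^2q^2T/\sigma^2$ nats. Under pure $\epsilon$-DP we have $I\le n\epsilon$, and the same proof gives error $\Omega(\omega((d/n\epsilon)^{3/2}))$ for $d\le n\epsilon\le d^{5/4}/C$.

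The lower bound does not cover general $(\epsilon,\delta)$-DP. There, a stability test may release a record on which everyone agrees, so no such information bound holds.

## 6. Conclusion and Prospects

For high-dimensional convex problems under concentrated DP, both questions of [1] now have sharp answers. A random envelope around a mixed trajectory improves polynomially on the DP-SGD guarantee when the sampling noise is small. The narrowest possible envelope has radius $\tilde\Theta(s^3)$, and the loss from blurring at that radius is the price of a public trajectory.

Several questions remain. Our white-box lower bound requires $n\mu\lesssim d^{5/8}$, and we do not know the rate for larger datasets. EnvelopeMix makes far too many queries to be practical, so the tradeoff between queries and trajectory entropy deserves study. Its privacy proof covers non-convex losses, but its energy bound relies on convexity.

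## Appendix A. Proof of Lemma 3.1

Let $G(y)=\nabla f(x+\tau y)$, so that $\nabla f_\tau(x)=\mathbb EG(Z)$. For $t\in[0,1)$, let $\varphi_t(\cdot\,|U)$ be the density of $\mathcal N(tU,(1-t^2)I_d)$, and put

$$P_t(U)=\int G(y)\varphi_t(y|U)\,dy.$$

This is the Ornstein–Uhlenbeck operator applied to $G$. Let $G=\sum_{i\ge0}G_i$ be the decomposition of $G$ by Hermite degree. Then $P_t=\sum_it^iG_i$ in Gaussian $L^2$, with $G_0=\nabla f_\tau(x)$ and $\sum_i\mathbb E\|G_i(U)\|^2\le L^2$.

**Extrapolation.** Let $h=\zeta/d$, and take nodes $t_l=\rho(1+lh/k)\le2\rho$ for $l=0,\dots,k$. Let $\lambda_l=\prod_{j\ne l}t_j/(t_j-t_l)$ be the Lagrange weights for evaluation at $0$. They satisfy

$$\Lambda:=\sum_l|\lambda_l|\le(k+1)(2k/h)^k.$$

The sum $\sum_l\lambda_lt_l^i$ equals $1$ for $i=0$ and equals $0$ for $1\le i\le k$. For $i>k$, the interpolation remainder formula gives

$$\Big|\sum_l\lambda_lt_l^i\Big|\le\binom i{k+1}(2\rho)^i\le(4\rho)^i\le\zeta.$$

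By orthogonality,

$$\mathbb E\Big\|\sum_l\lambda_lP_{t_l}(U)-\nabla f_\tau(x)\Big\|^2\le L^2\zeta^2.\tag{2}$$

**Reweighting.** The estimator can compute $U$ and $Y_j=(q_j-x)/\tau$. Given $U$, the $Y_j$ are independent with density $\varphi_\rho(\cdot|U)$. Let $\mathsf{Est}$ be the projection onto the ball of radius $L$ of

$$\tilde g=\frac1J\sum_{j=1}^J\nabla f(q_j)\sum_{l=0}^k\lambda_l\frac{\varphi_{t_l}(Y_j|U)}{\varphi_\rho(Y_j|U)}.$$

Then $\mathbb E[\tilde g\,|U]=\sum_l\lambda_lP_{t_l}(U)$. Put $V=1-\rho^2$ and $V_l=1-t_l^2\le V$. A Gaussian integral gives

$$\int\frac{\varphi_{t_l}^2}{\varphi_\rho}=\Big(\frac{V^2}{V_l(2V-V_l)}\Big)^{d/2}\exp\frac{(t_l-\rho)^2\|U\|^2}{2V-V_l}\le\Big(1+\frac h{20}\Big)^{d/2}e^{h^2\|U\|^2/63}.$$

This is at most $2$ when $h\|U\|\le1$. On that event, with $J=\lceil2\Lambda^2/\zeta^2\rceil$, the conditional root mean square deviation of $\tilde g$ is at most $L\zeta$.

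The complementary event has probability at most $h^2d\le\zeta$, and on it the error of $\mathsf{Est}$ is at most $2L$. Projection never increases the error. Together with (2), the expected error is at most $L\zeta+L\zeta+2L\zeta$. ∎

## Appendix B. Proof of Theorem 3.1

We first analyze an *ideal run*. It keeps $\theta_t=1$, never resets $u_t,u'_t$, and uses $\nabla F_\tau(x_t)$ in place of $\bar g_t$. It still computes the estimates $g_{t,i}$, but ignores them. In this run, $(x_t,y_t,z_t)_t$ depends only on $(\xi''_t)_t$.

**Step 1: Convergence and damping.** Let $\Psi_t=\frac12\|z_t-w^*\|^2+\frac12\|y_t\|^2$. Expanding both squares gives

$$\Psi_t=\Psi_{t-1}-\langle v_t,p_t-w^*\rangle+\|v_t\|^2-\tfrac12\gamma(2-\gamma)\|y_{t-1}\|^2.$$

Let $R_t=F_\tau(x_t)-F_\tau(w^*)$. Since $A_tx_t=A_{t-1}x_{t-1}+\eta_tp_t$, convexity gives

$$A_tR_t-A_{t-1}R_{t-1}\le\big\langle\nabla F_\tau(x_t),\,A_{t-1}(x_t-x_{t-1})+\eta_t(x_t-w^*)\big\rangle=\eta_t\langle\nabla F_\tau(x_t),p_t-w^*\rangle.$$

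Add the two displays, take expectations, and sum over $t$. The inner products cancel. We have $A_0R_0\le1$, $\Psi_0\le1/2$, and

$$\sum_t\mathbb E\|v_t\|^2\le\sum_t(L^2\eta_t^2+\alpha\eta_t)\le\frac{aL^2}{\alpha^2}+1\le2 .$$

Hence, for every $t\le T$,

$$\mathbb E[A_tR_t+\Psi_t]+\frac\gamma2\sum_{j<t}\mathbb E\|y_j\|^2\le3.5.\tag{3}$$

By (1), $F_\tau(w^*)-F^*\le\alpha$ and $F_\tau(x_T)\ge F^*$. Since $A_T=1/\alpha$, we obtain

$$\mathbb EF_\tau(x_T)-F^*\le4.5\alpha,\qquad\gamma\sum_{j<T}\mathbb E\|y_j\|^2\le9.\tag{4}$$

**Step 2: The envelope.** Let $e_t=w_t-x_t$ and $e'_t=h_t-z_t+y_t$. Substituting the updates gives

$$e_t=(1-\gamma)e_{t-1}+b\xi_t,\qquad e'_t=(1-\gamma)e'_{t-1}+b'\xi'_t.$$

Thus $(e_t)_t$, $(e'_t)_t$ and $(x_t,y_t,z_t)_t$ are independent, and the first two are centered. The choices of $w_0$, $b$ and $b'$ give

$$e_t\sim\mathcal N(0,\rho^2\tau^2I_d),\qquad\mathbb E\|e_t\|^2=m^{-3},\qquad\mathbb E\|e'_t\|^2\le\frac{d\,b'^2}{\gamma}=\frac1m.$$

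By Jensen's inequality, $\mathbb EF(w_T)\le\mathbb EF_\tau(x_T)$. By (4) and Markov's inequality, $F(w_T)-F^*\le45\alpha$ with probability at least $0.9$.

**Step 3: Energy.** We can rewrite the signals as

$$b\,u_t=a\big((2-\gamma)y_{t-1}-e'_{t-1}\big)-(\gamma-a)e_{t-1},\qquad b'u'_t=\gamma(y_{t-1}-e'_{t-1}).$$

Using independence, $b^2\ge\gamma m^{-3}/d$ and $a=\gamma/m$, we get

$$\mathbb E\|u_t\|^2\le d\big(4m\gamma\,\mathbb E\|y_{t-1}\|^2+2\gamma\big),\qquad\mathbb E\|u'_t\|^2\le d\big(m\gamma\,\mathbb E\|y_{t-1}\|^2+\gamma\big).$$

By (4), the expected total energy is at most $dm(45+3aT)\le B/10$. So the energy exceeds $B$ with probability at most $0.1$.

**Step 4: The estimates.** By Step 2, Lemma 3.1 applies conditionally on $x_t$. By Markov's inequality and a union bound,

$$\|g_{t,i}-\nabla(f_i)_\tau(x_t)\|\le\zeta'\quad\text{for all }t,i\tag{5}$$

fails with probability at most $4nTL\zeta/\zeta'=0.05$.

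**Step 5: Coupling with the real run.** Give both runs the same $w_0,\xi_t,\xi'_t,Z_{t,j}$. While the runs agree, couple their values of $v_t$ maximally, conditionally on the past.

Suppose the runs agree before iteration $t$, and that neither the energy bound nor (5) fails up to and including $t$. Assumption 2.1 survives smoothing, so the $g_{t,i}$ are pairwise within $2\kappa+2\zeta'\le c$. Hence the real run has $\theta_t=1$ and $\|\bar g_t-\nabla F_\tau(x_t)\|\le\zeta'$. The two Gaussian laws of $v_t$ are then at total variation distance at most

$$\zeta'\sqrt{d\eta_t/\alpha}\le\zeta'\sqrt d/\alpha=\frac1{256T}.$$

The real run therefore fails with probability at most $0.1+0.1+0.05+1/256<1/3$. ∎

## Appendix C. Proof of Theorem 4.1

**Lemma C.1.** Let $n\ge6$, and let two inputs to $\mathsf{Agg}_c$ differ in one vector. Then $|\vartheta-\vartheta'|\le6/n$. If either gate is positive, then $\|\bar g-\bar g'\|\le32c/n$.

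*Proof.* Say the inputs differ at index $1$. For $i\ne1$ we have $|\pi_i-\pi'_i|\le2/n$. So $|W-W'|\le3$, which gives the first claim.

Suppose $\vartheta>0$, so that $W>n/2$. Two vectors of positive weight in the same input share a neighbor, and are therefore within $2c$. Since $\sum_{i\ne1}\pi_i>2$, some $i\ne1$ has $\pi_i>2/n$, and hence $\pi'_i>0$. Through this common vector, every vector of positive weight in either input is within $4c$ of $\bar g'$. Now

$$W(\bar g-\bar g')=\pi_1(g_1-\bar g')-\pi'_1(g'_1-\bar g')+\sum_{i\ne1}(\pi_i-\pi'_i)(g_i-\bar g').$$

The right side has norm at most $16c$. ∎

Fix neighbors $\mathcal D,\mathcal D'$. Consider the *extended transcript* consisting of $w_0$ and, in order, all $(w_t,h_t,(Z_{t,j})_j,v_t)$. It determines the trajectory. It also determines $x_t,u_t,u'_t$ without access to the data.

Given an extended transcript, $g_{t,i}$ depends on the data only through $f_i$. We can therefore evaluate the gates $\theta_t,\theta'_t$ of both datasets along the same transcript. By Lemma C.1, $|\theta_t-\theta'_t|\le6/n$.

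Modify both processes by setting $\bar g_t=0$ whenever $\theta_t=\theta'_t=0$. This changes neither trajectory distribution, because a closed gate stays closed and blocks all influence of $v_t$ on the queries.

Each data-dependent entry of the extended transcript is conditionally Gaussian, with the same covariance under both datasets. Measured in standard deviations, the conditional means differ as follows:

- For $(w_t,h_t)$, by at most $(6/n)(\|u_t\|^2+\|u'_t\|^2)^{1/2}$.
- For $v_t$, by at most $(32c/n)\sqrt{d\eta_t/\alpha}$. This follows from Lemma C.1 if one of $\theta_t,\theta'_t$ is positive, and from the modification otherwise.

The energy is at most $B$, and $\sum_t\eta_t\le1/\alpha$. So the normalized mean differences $\Delta_j$ satisfy $\sum_j\|\Delta_j\|^2\le\mu^2$ on every transcript.

Under $\mathcal D'$, the likelihood ratio is $\mathcal R=\exp\sum_j(\langle\Delta_j,N_j\rangle-\|\Delta_j\|^2/2)$. Here each $N_j$ is a fresh standard Gaussian vector and $\Delta_j$ is determined by the past. Therefore

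$$\mathbb E\,\mathcal R^\lambda\le e^{\lambda(\lambda-1)\mu^2/2}\;\mathbb E\exp\sum_j\Big(\lambda\langle\Delta_j,N_j\rangle-\frac{\lambda^2}2\|\Delta_j\|^2\Big)=e^{\lambda(\lambda-1)\mu^2/2}.$$

Post-processing completes the proof. ∎

## Appendix D. Proof of Theorem 4.3

Let $k=\lfloor1/(5760s^2)\rfloor-22$. If $k<1$ or $\alpha\ge L$, the output $0$ has error $L=O(\alpha)$. Otherwise $L2^{-k}=O(\alpha)$.

Run Steps 1, 5 and 6 of Algorithm 1 with $m=1$, $c=\alpha/(64s)$ and $g_{t,i}=\nabla f_i(x_t)$. Then set $\hat w_0=0$ and, for $j=1,\dots,k$,

$$u_j=2^j\sqrt d\,(x_T-\hat w_{j-1}),\qquad\hat w_j=\hat w_{j-1}+\frac{\theta_Tu_j+\xi_j}{2^j\sqrt d}.$$

Reset $u_j$ to zero whenever the energy would exceed $B=d/(144s^2)$. Output $\hat w_k$. The argument of Appendix C, with these signals in place of those in Step 2, shows that the output is $\mu$-private.

Under Assumption 2.1, the gate stays at $1$ and $\bar g_t=\nabla F(x_t)$. So (3) holds with $F$ in place of $F_\tau$, and now $R_t\ge0$. This gives $\mathbb EF(x_T)-F^*\le3.5\alpha$ and $\mathbb E\|p_t-w^*\|^2\le4\mathbb E\Psi_{t-1}\le14$. Since $x_T$ is a convex combination of $0$ and the $p_t$, we have $\mathbb E\|x_T\|^2\le23$.

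Without resets, $\hat w_j-x_T=\xi_j/(2^j\sqrt d)$. The expected energy is then at most $4d(k+22)\le B/10$, and the expected excess risk is at most $3.5\alpha+L2^{-k}$. Two applications of Markov's inequality finish the proof. ∎

## Appendix E. Proof of Theorem 5.1

**Step 1: The function.** Let $\Pi$ be the orthogonal projection onto a uniformly random subspace of dimension $d_1=\lfloor d/2\rfloor$. Let $v_1,\dots,v_m$ be uniformly random orthonormal vectors in $\ker\Pi$. Put

$$\delta=\frac1{8m^{3/2}},\qquad p=\frac1{256m},\qquad\Delta=\frac p{2\sqrt m}=\frac\delta{64}=2r.$$

For $1\le j\le m$, define the convex $1$-Lipschitz function

$$G_j(x)=\max\Big\{p\max_{i\le j}\big(\langle v_i,x\rangle-i\delta\big),\ \ \|\Pi x\|-\Delta,\ \ \|x\|-\tfrac12-\Delta\Big\}.$$

Let $G=G_m$. Its minimum is $-\Delta$, attained at $-\sum_iv_i/(2\sqrt m)$, a point of norm $1/2$.

The Moreau envelope $G^r(x)=\min_y\{G(y)+\|x-y\|^2/(2r)\}$ is convex, $1$-Lipschitz and $(1/r)$-smooth. It has the same minimum and minimizers as $G$, and $G^r\ge G-r/2$. Its value and gradient at $x$ depend only on $G$ within distance $r$ of $x$. We take

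$$f=\min\{L,\beta r\}\,G^r.$$

An output with $f(\hat w)-\min f<\omega(r)/2$ then satisfies

$$G(\hat w)<-\Delta+r=-\Delta/2<-pm\delta.\tag{6}$$

**Step 2: A successful trajectory passes through $m-1$ stages.** Treat the output as a final query, so there are $N\le\exp(d^{1/4})+1$ queries. We simulate the algorithm with a counter $j$, which starts at $1$.

Say that a query $x$ *advances* if $G_j(y)<-p(j+\frac12)\delta$ for some $y$ within distance $r$ of $x$. In that case, record $x^{(j)}=x$, increase $j$, and test the same query again. A query that does not advance is answered using $G_j$ in place of $G$. The simulation stops when $j=m$.

Fix $i\ge2$. All queries issued while $j<i$, including $x^{(1)},\dots,x^{(i-1)}$, are determined by $\Pi$, by $v_1,\dots,v_{i-1}$ and by the algorithm's coins. Given these, $v_i$ is uniform on the unit sphere of a subspace of dimension at least $d/4$.

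Let $\mathcal E$ be the event that both of the following hold for every $i\ge2$:

- (i) $|\langle v_i,x\rangle|\le\delta/4$ for every query $x$ with $\|x\|\le1$ issued while $j<i$.
- (ii) The projection of $v_i$ onto the span of the recorded points $x^{(l)}$, $l<i$, has norm at most $\delta/4$.

Each of these quantities is a $1$-Lipschitz function of $v_i$, with conditional mean at most $2\sqrt{m/d}\le\delta/8$. By concentration on the sphere,

$$\Pr(\mathcal E^c)\le2m(N+1)\,e^{-\Omega(d/m^3)}\le1/6,$$

because $d/m^3\ge C^{3/4}d^{1/4}$.

On $\mathcal E$, every simulated answer is the true answer. To see this, let $x$ be a query that does not advance at counter $j$, let $\|y-x\|\le r$, and let $i>j$. If $\|x\|\le1$, then (i) gives

$$p(\langle v_i,y\rangle-i\delta)\le p\big(\tfrac\delta4+r-(j+1)\delta\big)\le-p\big(j+\tfrac12\big)\delta\le G_j(y).$$

If $\|x\|>1$, then $p\langle v_i,y\rangle\le p\|y\|\le\|y\|-\frac12-\Delta\le G_j(y)$. In both cases $G(y)=G_j(y)$.

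Since $G_j\le G$, an output satisfying (6) advances at every counter $j<m$. Put $k=m-1$. It follows that, with probability at least $2/3-1/6=1/2$, the event $\mathcal E$ holds and the true trajectory contains $x^{(1)},\dots,x^{(k)}$.

The witness $y$ for $x^{(j)}$ satisfies $\|\Pi y\|<\Delta$ and $\langle v_j,y\rangle<-\delta/2$, and also $\|y\|<\frac12+\Delta$. Hence $\|x^{(j)}\|\le1$ and $\langle v_j,x^{(j)}\rangle\le-3\delta/8$. Using (ii), we conclude that for all $j\le k$,

$$\|\Pi x^{(j)}\|\le2\Delta,\qquad\operatorname{dist}\big(x^{(j)},\operatorname{span}\{x^{(l)}:l<j\}\big)\ge\delta/8.\tag{7}$$

Let $\mathcal H$ be the event that the trajectory contains some $k$ points satisfying (7). We have shown that $\Pr(\mathcal H)\ge1/2$.

**Step 3: Such points reveal much about $\Pi$.** Now fix a trajectory, and draw $\Pi$ independently. Fix $k$ of its points that satisfy the second condition in (7). Let $X$ be the matrix with these columns, and let $U$ be an orthonormal basis of their span.

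We have $\det(X^\top X)\ge(\delta/8)^{2k}$. If the first condition in (7) also holds, Hadamard's inequality gives

$$Y:=\det(U^\top\Pi U)=\frac{\det(X^\top\Pi X)}{\det(X^\top X)}\le\Big(\frac{16\Delta}\delta\Big)^{2k}=16^{-k}.$$

By rotation invariance, we may instead fix $\Pi$ and let $U$ span the columns of a $d\times k$ standard Gaussian matrix $\Gamma$. Then $\det(\Gamma^\top\Pi\Gamma)=Y\det(\Gamma^\top\Gamma)$, and the two factors on the right are independent. Both determinants involving $\Gamma$ are Wishart determinants, and so are products of independent chi-square variables.

Let $q=\lceil d/16\rceil$. Recall that $\mathbb E(\chi^2_\nu)^{-q}=\prod_{l=1}^q(\nu-2l)^{-1}$ for $\nu>2q$. Since $d_1-k-2q\ge d/4$,

$$\mathbb EY^{-q}=\prod_{i=0}^{k-1}\prod_{l=1}^q\frac{d-i-2l}{d_1-i-2l}\le4^{qk}.$$

By Markov's inequality, $\Pr(Y\le16^{-k})\le4^{-qk}$. A union bound over the $N^k$ choices of points shows that $\mathcal H$ has probability at most $e^{-dk/14}$ when $\Pi$ is independent of the trajectory.

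Applying the data processing inequality to the indicator of $\mathcal H$ gives

$$I(\Pi;\text{trajectory})\ge\frac12\cdot\frac{dk}{14}-\log2.$$

The trajectory depends on $\Pi$ only through $f$, so the same bound holds for $I(f;\text{trajectory})$. ∎

## Appendix F. Proof of Theorem 5.2

**Part 1.** This is a standard packing argument. Let $\phi_v(w)=\sqrt{1+\|w-v\|^2}$, which is convex, $1$-Lipschitz and $1$-smooth. For $t\le1/4$, draw $v$ uniformly from a $2t$-separated subset of the unit ball with at least $(2t)^{-d}$ points.

Give $k$ records the loss $\lambda\phi_v$, where $\lambda\le L$, and give the others the zero loss. An output with excess risk below $(k/n)\lambda t^2/3$ is within distance less than $t$ of $v$, and so identifies $v$. If this happens with probability at least $2/3$, then Fano's inequality and Theorem 2.1 give

$$\tfrac23\,d\log\frac1{2t}-\log2\le\frac{k^2\mu^2}2.$$

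This inequality fails for each of the following choices.

- Take $\lambda=\kappa$, $t=1/4$ and $k=\lfloor\sqrt d/(2\mu)\rfloor\ge ns/4$. The sampling noise is at most $\kappa$, and the error is $\Omega(\kappa s)$.
- Take $\lambda=L$, $t=\frac12e^{-1/s^2}$ and $k=n$. The sampling noise is zero, and the error is $\Omega(Le^{-2/s^2})$.

**Part 2.** A white-box private algorithm is also black-box private, so only the term $\omega(s^3)$ remains. Let $m=\lceil16/s^2\rceil$, and let the dataset consist of $n$ copies of the function $f$ from Theorem 5.1. Its sampling noise is zero. It differs from the all-zero dataset in $n$ entries, so Theorem 2.1 gives

$$I(f;\text{trajectory})\le\frac{n^2\mu^2}2=\frac d{2s^2}<\frac{d(m-1)}{28}-\log2.$$

By Theorem 5.1, the error is at least $\frac12\,\omega(m^{-3/2}/1024)=\Omega(\omega(s^3))$. ∎
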